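\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\DA}{\textsc{DA}}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\conv}{conv}

\title{Linear Programming Lower Bounds for Defending Active Directory Style Attack Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Li, Neumann, Neumann and Nguyen gave three exact algorithms for blocking $b$ edges of an attack graph against a shortest path attacker who starts at a random entry node. Each algorithm can be written as a linear program in which the entry probabilities appear only in the objective. We ask how small any exact linear program of this kind can be. Our lower bounds hold for exponentially decreasing success rates and need no complexity assumption.

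The algorithm {\sc SplitFPT} enumerates up to $(d+1)^t$ attacker strategies, where $t$ is the number of splitting nodes and $d$ is the maximum out degree. We show that this is nearly optimal for linear programs. For every fixed $t\ge2$, there are acyclic graphs with $O(d^2)$ nodes that need $d^{\,t-1-o(1)}$ inequalities. The proof rests on a lower bound for polytopes that record only the values and pairwise differences of a fixed number of integers.

The other two algorithms can be improved. For acyclic graphs with a fixed maximum path length $l\ge2$, the best base for the dependence on the width of the authors' tree decompositions is exactly $l$, down from $l+2$. For a fixed budget, the dependence on the number $s$ of entry nodes drops from $s^b$ to $s^{b/2}$, up to a fixed polynomial in the graph size, and linear programs cannot go further.
\end{abstract}

\section{Introduction}

An Active Directory attack graph records how an intruder can move among the accounts, computers and groups of a Windows network. The intruder starts at a compromised account and heads for the Domain Admin, \DA. Guo, Li, Neumann, Neumann and Nguyen~\cite{guo} modelled the defence of such a graph as a Stackelberg game. The defender blocks a few edges, nature draws an entry node, and the attacker takes a shortest surviving path. The authors designed three exact algorithms around the following parameters.

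\begin{center}\footnotesize
\begin{tabular}{|l|l|}\hline
$l$ & maximum attack path length\\\hline
$w$ & width of a given \emph{desired} tree decomposition (Section~\ref{sec:dp})\\\hline
$t$ & number of splitting nodes (nodes of out degree at least $2$)\\\hline
$d$ & maximum out degree\\\hline
$b$ & defensive budget\\\hline
$s$ & number of entry nodes\\\hline
\end{tabular}
\end{center}

The most unusual of the three is {\sc SplitFPT}, which searches the strategies of the \emph{attacker}. It guesses the route taken at every splitting node and then works out the best defence consistent with the guess. The guesses are handled independently, so one might hope to save a great deal by sharing work among them. One can ask the same about the branching in {\sc BudgetFPT} and the tables in {\sc DP}.

We study these questions for linear programs. In all three algorithms, the entry probabilities are used only to score candidates. Consequently, each yields a linear program whose constraints do not depend on those probabilities. We prove lower bounds for \emph{every} such program that is exact for all entry distributions. The program may be tailored to the graph, may have any number of auxiliary variables, and may take any amount of time to construct. The bounds therefore cover flow formulations, as well as dynamic programs built from minima and sums. They are not running time bounds for arbitrary algorithms.

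The table below lists our results on the number of inequalities. Upper bounds omit a fixed polynomial in the number $n$ of nodes. Lower bounds use the success rate $q^x$ for a path of $x$ hops, with any fixed $0<q<1$. The hard graphs are small enough that the omitted polynomial cannot absorb the lower bounds.

\begin{center}\footnotesize
\begin{tabular}{|l|l|l|l|}\hline
 & From \cite{guo} & Improved & Lower bound\\\hline
{\sc SplitFPT} & $(d+1)^t$ & & $d^{\,t-1-o(1)}$, fixed $t\ge2$\\\hline
{\sc DP} (acyclic) & $(l+2)^{w+1}$ & $l^w$ & $l^{(1-\epsilon)w}$, fixed $l\ge2$, any $\epsilon>0$\\\hline
{\sc BudgetFPT} & $l^b\binom{b+s-1}{b}$ & $(10\,l\sqrt s)^b$ & $s^{b/2-o(1)}$, fixed $b\ge2$\\
 & & & $l^{b/2-o(1)}$, fixed even $b\ge2$\\\hline
\end{tabular}
\end{center}

The first row is our main result. Its difficulty is that the graph must have few routes. If a splitting node has $N$ possible distances to \DA, we can afford only about $N$ routes out of it. This rules out the familiar approach of building a gadget for each of the $N^2$ states of a pair of nodes. We show that exposing just the \emph{difference} between two distances is enough.

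\emph{In summary, for exact linear programs, enumerating the attacker's strategies is nearly optimal when out degrees are large. The base of the dynamic program and the exponent of $s$ can be improved, and we determine how far.}

\section{Related Works}

Guo et al.~\cite{guo} proved $W[1]$-hardness with respect to $b$ for constant $l$. A follow-up paper~\cite{guo2} gave dynamic and integer programs for a variant in which the attacker picks the entry node. With one entry node, our problem is length-bounded cut. Golovach and Thilikos~\cite{gt} gave the $l^b$ branching algorithm for it. For undirected graphs, Dvo\v{r}\'ak and Knop~\cite{dk} and Bentert, Heeger and Knop~\cite{bhk} proved $W[1]$-hardness for pathwidth and for feedback vertex number, respectively. We borrow two devices from this line of work: parallel paths of many lengths, and pairs of paths that must be cut at matching positions. These hardness results do not determine exponents. The quantitative bounds in~\cite{bhk} also assume the Exponential Time Hypothesis, whose refutation has recently been reported (see~\cite{eth}).

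The study of the size of linear formulations goes back to Yannakakis~\cite{yan}. Fiorini et al.~\cite{fio} proved an exponential bound for the correlation polytope, and Kaibel and Weltge~\cite{kw} obtained $1.5^k$ for $k$ binary variables. There are also bounds in terms of solution size~\cite{ght} and tree width~\cite{afh,fmp}. These results lose at least a constant factor in the exponent. The closest result to our Theorem~\ref{thm:diff} is by Kwan, Sauermann and Zhao~\cite{ksz}. They constructed polytopes with at most $M$ vertices and dimension $M^{o(1)}$ that need $M^{1-o(1)}$ inequalities. Their construction uses polynomials of growing degree, while we have only pairwise differences at our disposal.

Our proof uses Yannakakis's rectangle covering method and a clique inequality of Padberg~\cite{pad}. Choosing the hard objectives at random after the formulation is fixed is an idea from Chan et al.~\cite{clrs}. Our algorithm in Section~\ref{sec:budget} combines random separation~\cite{ccc} with the split into high and low degrees of Alon, Yuster and Zwick~\cite{ayz}. We know of no earlier lower bound on formulation size for the model of~\cite{guo}.

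\section{Model Description}

An instance consists of a directed graph $G=(V,E)$ with $n$ nodes, a destination \DA, $s$ entry nodes, a set $E_b\subseteq E$ of blockable edges and a budget $b\le|E_b|$. Every node can reach \DA, and $l$ is the largest number of edges on a path to \DA. A \emph{defence} is a set $B\subseteq E_b$ with $|B|\le b$. We write $[N]=\{1,\dots,N\}$.

Throughout, $0<q<1$ is fixed; Guo et al.\ take $q=0.95$. The \emph{risk} of an entry node is $q^x$, where $x$ is its distance to \DA\ in $G-B$ and $q^\infty=0$. Let $r(B)\in\mathbb R^s$ be the vector of risks. For an entry distribution $p$, the defender's optimum is
\[\mathrm{OPT}(p)=\min_B\; p\cdot r(B).\]
Guo et al.\ present the uniform distribution, but their algorithms work for every $p$.

The values $\mathrm{OPT}(p)$ determine the \emph{risk polyhedron}
\[P=\conv\{r(B):B\text{ is a defence}\}+\mathbb R^s_{\ge0}.\]
For a polyhedron $Q$, let $\xc(Q)$ be the least number of inequalities in a linear system whose solution set has $Q$ as an affine image. Equations are free. We call $\xc(P)$ the {\bf LP size} of the instance.

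Suppose a program $\min\{p\cdot\pi(z):z\in Q\}$, with a fixed polyhedron $Q$ and a fixed affine map $\pi$, has value $\mathrm{OPT}(p)$ for every $p$. Then $\pi(Q)+\mathbb R^s_{\ge0}=P$, so the program has at least $\xc(P)-s$ inequalities.

The link with algorithms is a standard one~\cite{mrc}. A \emph{recurrence} is a circuit whose input gates hold linear functions of $p$ and whose other gates take the minimum or the sum of two earlier values.

\begin{proposition}\label{prop:lp}
If a recurrence with $M$ gates computes $\mathrm{OPT}(p)$ for every $p$, then the LP size is at most $2M+s$.
\end{proposition}

{\sc DP} is already a recurrence. {\sc BudgetFPT} takes a minimum over a list of defences that does not depend on $p$. After each guess, {\sc SplitFPT} selects a bounded number of edges whose gains $g_i$ are linear in $p$ and add up. This selection is computed by
\begin{equation}\label{eq:knap}
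D(i,c)=\min\{D(i-1,c),\;D(i-1,c-1)-g_i\}.
\end{equation}
Hence each of the three running times bounds the LP size, up to a polynomial factor. All proofs are in the appendix.

\section{Pairwise Differences and {\sc SplitFPT}}

We start with the geometric result behind all our lower bounds.

\begin{theorem}\label{thm:diff}
Fix $K\ge1$. Let $Y\subseteq[N]^K$ be nonempty, and let $(r_y)_{y\in Y}$ be points in a real vector space. Suppose that for every integer $a$:
\begin{enumerate}
\item for each $u\in[K]$, some affine function equals $1$ at $r_y$ if $y_u=a$, and $0$ otherwise;
\item for each $u<v$, some affine function is positive at $r_y$ if $y_u-y_v=a$, and $0$ otherwise.
\end{enumerate}
Then $\xc(\conv\{r_y:y\in Y\})\ge|Y|\cdot2^{-O(\sqrt{\log N})}-1$. The constant depends only on $K$.
\end{theorem}

Listing all the points takes $|Y|$ inequalities, so no formulation saves more than a factor $N^{o(1)}$.

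We now explain how an attack graph exposes differences. A \emph{fan} from $v$ to $u$ is a bundle of disjoint routes of consecutive lengths. Each unit of budget can lengthen the shortest surviving route by one. For example, take a fan from $T$ to $v$ and another from $v$ to \DA, each with routes of lengths $2,3,4$. With budget $2$, the defender can raise the distance of $T$ to $6$ in three ways. They put $v$ at distance $2$, $3$ or $4$.

In our construction, $K$ nodes play the role of $v$. Every pair of them lies on its own chain of three fans from $T$ to \DA. The optimal defences against $T$ then correspond to all assignments of distances, within prescribed intervals, to the $K$ nodes. The shortest surviving route of a middle fan reveals the difference of two distances, and entry nodes placed on the routes make this route visible in the risk vector.

\begin{theorem}\label{thm:split}
For every fixed $t\ge2$, there are acyclic instances with $t$ splitting nodes, arbitrarily large maximum out degree $d$, and $n=O(d^2)$, whose LP size is at least
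\[d^{\,t-1}\cdot2^{-O(\sqrt{\log d})}.\]
\end{theorem}

Let $A=\prod_v(d_v+1)\le(d+1)^t$, where $v$ ranges over the splitting nodes and $d_v$ is the out degree. This is the number of strategies that {\sc SplitFPT} enumerates, and the LP size is at most $A\cdot\mathrm{poly}(n)$. By Theorem~\ref{thm:split}, there is no bound of the form $g(t)A^{1-\epsilon}n^c$ with $0<\epsilon<1$, for any function $g$ and constant $c$. It suffices to take $t>(2c+1)/\epsilon$.

\section{Tree Decompositions and {\sc DP}}\label{sec:dp}

Following~\cite{guo}, a rooted tree decomposition of an acyclic attack graph is \emph{desired} if its root bag is $\{\DA\}$ and the topmost bag containing a node also contains all successors of that node. {\sc DP} allows $l+2$ distances for each node in a bag. Two of them are unnecessary. Only \DA\ has distance $0$, and a node at distance $l$ has no predecessor that could use this information.

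The remaining $l$ distances are all needed. The obstacle to proving this is that a node with $l$ relevant distances can only have sources as predecessors. A source sees just the minimum of its successors' distances, and it has no room to add offsets. We therefore copy statements of the form ``the distance of $v$ exceeds $\theta$'' onto fresh paths of equal length, where they can be combined.

\begin{theorem}\label{thm:dp}
\begin{enumerate}
\item An acyclic instance with a desired tree decomposition of width $w$ has LP size at most $l^w\,\mathrm{poly}(n)$.
\item For every fixed $l\ge2$ and $\epsilon>0$, there are acyclic instances with maximum path length $l$, a desired tree decomposition of arbitrarily large width $w$, and $n\le2^{\epsilon w}$, whose LP size is at least $l^{(1-\epsilon)w}$.
\end{enumerate}
\end{theorem}

Thus no bound $c^w\,\mathrm{poly}(n)$ with $c<l$ holds, even if the polynomial depends on $l$.

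\section{Entry Nodes and {\sc BudgetFPT}}\label{sec:budget}

{\sc BudgetFPT} may choose a new entry node for every edge that it blocks. One choice per \emph{two} edges is enough. If two edges interact, then some entry node witnesses the interaction, and we guess both edges through that node. Once no interacting pair remains, gains add up, and a random sample lets us finish greedily.

\begin{theorem}\label{thm:s}
\begin{enumerate}
\item Every instance has LP size at most $(10\,l\sqrt s)^b\,\mathrm{poly}(n)$. A randomized algorithm finds an optimal defence with probability at least $1/2$ within the same number of arithmetic steps.
\item For every fixed $b\ge2$, there are acyclic instances with $l=2$, arbitrarily large $s$, and $n=s+1$, whose LP size is at least $s^{b/2-o(1)}$.
\end{enumerate}
\end{theorem}

The factor $l^b$ cannot be reduced below its square root either, even with few entry nodes.

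\begin{theorem}\label{thm:l}
For every fixed even $b\ge2$ and $\epsilon>0$, there are acyclic instances with arbitrarily large $l$, $s=O(l^\epsilon)$ and $n=O(l^2)$, whose LP size is at least $l^{b/2-o(1)}$.
\end{theorem}

\section{Conclusion}

We studied exact linear programs for edge blocking that work for all entry distributions. For large out degrees, they need nearly as many inequalities as the attacker has strategies. We also found the best base for desired tree decompositions and the best dependence on the number of entry nodes.

Two gaps remain. The exponent of $l$ lies between $b/2$ and $b$. Also, Guo et al.\ bound the number of strategies by $3^h$, where $h$ is the number of feedback edges. Our hard graphs have far fewer than $3^h$ strategies, so we do not determine the best base in terms of $h$ alone.

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:lp}}

\begin{proof}
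Give each gate a variable. Bound the variable of an input gate from above by its linear function of $p$. Bound that of a minimum gate by each of its two arguments, and that of a sum gate by the sum of its arguments. The maximum of the output variable is then $\mathrm{OPT}(p)$. There are at most $2M$ constraints, and $p$ occurs only in their right-hand sides. The dual program has at most $2M$ nonnegative variables, subject to equations, and $p$ occurs only in its objective. Adding $\mathbb R^s_{\ge0}$ costs $s$ more inequalities.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:diff}}

\begin{proof}
We write $F(y)$ for $F(r_y)$. Take a formulation with $R-1$ inequalities. We may assume $N\ge2$ and $R\le N^K$.

\medskip\noindent{\bf Step 1: sets defined by the formulation.}
Fix a feasible point that maps to each $r_y$. For $i<R$, let $Y_i$ consist of those $y$ whose point satisfies the $i$-th inequality strictly. Let $Y_R=Y$. By Farkas' lemma, an affine function that is nonnegative on the feasible region is, on that region, a nonnegative combination of the slacks and the constant $1$. This gives the following property.
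\begin{quote}
$(*)$ If $F$ is affine, $F\ge0$ on $Y$ and $F(x)>0$, then some $Y_i$ contains $x$ and satisfies $F>0$ throughout.
\end{quote}

\noindent{\bf Step 2: random signatures.}
Put
\[L=\lceil\sqrt{\log_2N}\rceil,\qquad \tau=8\cdot18^{K^2}(KN^K)^{1/L}=2^{O(\sqrt{\log N})}.\]
Choose $\theta_{u,j}\in[0,1)$ independently and uniformly, for $u\in[K]$ and $j\in[L]$. For an integer $a$, let
\[\rho_u(a)=\max_j\|\theta_{u,j}a\|,\]
where $\|\cdot\|$ is the distance to the nearest integer. Each $\rho_u$ is symmetric and satisfies the triangle inequality.

Divide $\mathbb R/\mathbb Z$ into $18$ equal half-open arcs. The \emph{$u$-signature} of $y$ lists the arc containing $\theta_{u,j}y_v$ for all $j\in[L]$ and $v\in[K]$. If $x$ and $y$ have the same $u$-signature, then $\rho_u(y_v-x_v)<1/18$ for every $v$.

Partition each $Y_i$ into \emph{$u$-classes}, according to all signatures \emph{except} the $u$-signature. There are at most $18^{K^2L}$ such classes, and they do not depend on $\theta_{u,1},\dots,\theta_{u,L}$. Call a $u$-class \emph{rich} if its members have at least $\tau$ distinct $u$-th coordinates. We claim that some choice of the $\theta_{u,j}$ satisfies:
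\begin{quote}
$(**)$ For every $u$, every rich $u$-class $Z$ and every $x\in Z$, there is $y\in Z$ with $\rho_u(y_u-x_u)\ge1/6$.
\end{quote}
Fix $u$ and condition on all $\theta_{v,j}$ with $v\ne u$. Let $T$ be the set of $u$-th coordinates of a rich $u$-class. If $(**)$ fails for this class at $x$, then for every $j$,
\[\Big|\sum_{a\in T}e^{2\pi\mathrm i\theta_{u,j}a}\Big|\ge\sum_{a\in T}\cos\big(2\pi\theta_{u,j}(a-x_u)\big)>\frac{|T|}2.\]
The left side does not involve $x$, and its square has expectation $|T|$. By Markov's inequality, it exceeds $|T|/2$ with probability at most $4/\tau$, independently for each $j$. A union bound shows that $(**)$ fails with probability at most
\[KR\cdot18^{K^2L}(4/\tau)^L\le2^{-L}<1.\]
Fix a choice for which it holds.

\medskip\noindent{\bf Step 3: one inequality for each point.}
Define
\[S_u=\{a\in\mathbb Z:\ \rho_u(a)\ge1/6,\ \text{and }\rho_v(a)<1/18\text{ for all }v\ne u\}.\]
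Since $1/6-1/18=1/9$, for $u\ne v$ we have
\begin{equation}\label{eq:pair}
c\in S_u-S_v\quad\Longrightarrow\quad\rho_u(c)>1/9\ \text{ and }\ \rho_v(c)>1/9.
\end{equation}
Let $g_{u,v,a}$ be the function from the second hypothesis, scaled so that its positive values on $Y$ are at least $1$. For $x\in Y$, define the affine function
\[F_x(y)=1-\sum_u\mathbf 1[y_u-x_u\in S_u]+\sum_{u<v}\ \sum_{\substack{|a|<N\\ a-(x_u-x_v)\in S_u-S_v}}g_{u,v,a}(y).\]
If $k$ of the indicators equal $1$, then each pair of them contributes at least $1$ to the last sum. Hence
\[F_x(y)\ge1-k+\binom k2=\frac{(k-1)(k-2)}2\ge0.\]
Also $F_x(x)\ge1$, because $0\notin S_u$.

Suppose $x$ lies in a rich $u$-class. Take $y$ from $(**)$ and put $\delta=y-x$. Then $\rho_u(\delta_u)\ge1/6$, and $\rho_v(\delta_{v'})<1/18$ for all $v\ne u$ and all $v'$. Thus $\delta_u\in S_u$, while $\delta_v\notin S_v$ for $v\ne u$. Every pair of distinct indices can be written as $\{v,v'\}$ with $v\ne u$. It satisfies $\rho_v(\delta_v-\delta_{v'})<1/9$, so by~\eqref{eq:pair} it contributes nothing. Therefore $F_x(y)=0$.

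\medskip\noindent{\bf Step 4: counting.}
By $(*)$ and Step 3, each $x\in Y$ belongs to some $Y_i$ in which none of its $K$ classes is rich. Fix $i$ and group these points $x$ by all $K$ signatures. For every $u$, a group lies inside a single $u$-class that is not rich. So a group has fewer than $\tau$ values in each coordinate, and at most $\tau^K$ members. It follows that
\[|Y|\le R\cdot18^{K^2L}\tau^K=R\cdot2^{O(\sqrt{\log N})}.\qedhere\]
\end{proof}

\subsection*{Conventions for the constructions}

Every path that we add has new internal nodes. Edges are unblockable unless stated otherwise. To \emph{cap} a node at $x$ is to add a path of length $x$ from it to \DA.

Passing to a face does not increase $\xc$, since it only adds an equation. We reach the faces we need in stages. For a family $\mathcal B$ of defences and a set $J$ of \emph{settled} entry nodes, let
\[P(\mathcal B,J)=\conv\{r(B):B\in\mathcal B\}+\operatorname{cone}\{e_j:j\notin J\},\]
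where $e_j$ is a unit vector. We start from $P$, with all defences and $J=\emptyset$.

To \emph{settle} a further set $J'$, we minimize a linear function whose coefficients are positive on $J'$, arbitrary on $J$, and zero elsewhere. The resulting face is $P(\mathcal B',J\cup J')$, where $\mathcal B'$ consists of the minimizers in $\mathcal B$. Unless stated otherwise, the function is the sum of the risks in $J'$. When all entry nodes are settled, the face is the convex hull of the remaining risk vectors, and we can apply Theorem~\ref{thm:diff}.

\subsection*{Proof of Theorem~\ref{thm:split}}

\begin{proof}
{\bf The instance.}
Let $K=t-1$, $N\ge2$ and $\Lambda=2(K+1)N+1$. Create \emph{hubs} $0,1,\dots,K+1$. Hub $0$ is \DA, and hub $T=K+1$ is an entry node. Put
\[I_0=\{0\},\qquad I_u=2uN+[N]\quad(u\in[K]),\qquad I_T=\{\Lambda\}.\]
The \emph{chains} are the sequences $(T,u,0)$ for $u\in[K]$ and $(T,v,u,0)$ for $1\le u<v\le K$.

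For each chain and each two consecutive hubs $v,u$ on it, add a separate fan as follows. The set $I_v-I_u$ is an interval of integers $[a^-,a^+]$ with $a^-\ge2$. For each $a$ in it, add a route of length $a$ from $v$ to $u$. Its last edge is blockable unless $a=a^+$. The tail $g_a$ of its last edge is an entry node.

The \emph{share} of a chain is $\Lambda$ minus the sum of $a^-$ over its fans. The budget is the sum of all shares.

The graph is acyclic, and its splitting nodes are the $t$ hubs other than \DA. There are at most $K^2$ chains. Each fan has fewer than $2N$ routes, each of length $O(N)$. Thus $N\le d\le2K^2N$ and $n=O(N^2)$.

\medskip\noindent{\bf The optimal defences against $T$.}
For $y\in[N]^K$, let $x_0=0$, $x_u=2uN+y_u$ for $u\in[K]$, and $x_T=\Lambda$. Let $B_y$ block, in every fan from $v$ to $u$, exactly the routes shorter than $x_v-x_u$. The differences telescope along a chain, so $B_y$ spends exactly the share of each chain. For the same reason, each hub $v$ has distance $x_v$ under $B_y$.

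Conversely, let $B$ give $T$ distance at least $\Lambda$. If the shortest surviving route of a fan has length $\lambda$, then $B$ blocks at least $\lambda-a^-$ edges of that fan. Along each chain the values $\lambda$ sum to at least $\Lambda$, so $B$ spends at least the share of each chain. The budget forces equality throughout. Hence $B$ blocks only the routes shorter than $\lambda$ in each fan, and every chain gives a shortest path of length $\Lambda$.

It follows that in each fan, $\lambda$ is the difference between the distances of its ends. The chain $(T,u,0)$ shows that the distance of $u$ lies in $I_u$. So $B=B_y$ for some $y$. Settling $T$ therefore leaves exactly the defences $B_y$.

\medskip\noindent{\bf Settling the other entry nodes.}
Under $B_y$, the node $g_a$ in a fan from $v$ to $u$ has risk
\begin{equation}\label{eq:risk}
r(g_a)=q^{x_u+1}\,\mathbf 1[a\ge x_v-x_u].
\end{equation}
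Summing a geometric series gives
\[\sum_{a=a^-}^{a^+}(1-q)q^{a-1}\,r(g_a)=q^{x_v}-q^{a^++1}q^{x_u}.\]
Along a chain, multiply the first fan's identity by $1$. Obtain each later multiplier by multiplying the previous one by $q^{a^++1}$, using the previous fan's $a^+$. In the sum, the terms of the intermediate hubs cancel. What remains depends only on $x_T=\Lambda$ and $x_0=0$.

Summing over all chains gives a linear function that has a positive coefficient on every $g_a$ and takes the same value on every $B_y$. We use it to settle these nodes, and no $B_y$ is lost.

\medskip\noindent{\bf Reading the differences.}
Put $r(g_{a^--1})=0$. By~\eqref{eq:risk},
\[r(g_a)-r(g_{a-1})=q^{x_u+1}\,\mathbf 1[x_v-x_u=a].\]
For $u=0$, this is $q$ times the indicator of a value of $y_v$. For $1\le u<v\le K$, it is positive for one value of $y_v-y_u$ and zero for the others. All possible values are covered, and impossible values use the zero function. Theorem~\ref{thm:diff}, with $Y=[N]^K$, gives LP size at least $N^K2^{-O(\sqrt{\log N})}$. Finally, $d=\Theta(N)$.
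\end{proof}

\subsection*{Proof of Theorem~\ref{thm:dp}}

\begin{proof}[Proof of part 1]
We modify the recurrence of~\cite{guo}. Refine the decomposition into polynomially many bags, each of which has at most two children and is topmost for at most one node. Nodes with the same topmost bag are introduced successors first, so the decomposition stays desired.

A state consists of a bag, a remaining budget, and the distances of those already introduced nodes in the bag that have an incoming edge. When a node is introduced, we choose how many of its blockable edges to block, taking those with the closest successors first. This fixes its distance and its contribution to the objective. At a bag with two children, we split the budget.

The distance of a node is consulted later only by its predecessors. In an acyclic graph, a node other than \DA\ that has a predecessor has its distance in $\{1,\dots,l-1,\infty\}$. So each bag has at most $(b+1)l^{w+1}$ states. Since $l\le n$, Proposition~\ref{prop:lp} gives the claim.
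\end{proof}

\begin{proof}[Proof of part 2]
Fix a large constant $K$, let $k\to\infty$, and put $W=Kk$. Write $\phi(x)=q^x$ for $x\le l$ and $\phi(l+1)=0$. A cap at $l+1$ means no cap. For $\theta\in[l-1]$, let $\delta_\theta=\phi(\theta+1)-\phi(\theta+2)>0$.

\medskip\noindent{\bf The instance.}
Create $W$ hubs. A \emph{literal} is a pair $(v,\theta)$ of a hub and some $\theta\in[l-1]$. For each literal, add a path of length $\theta$ from $v$ to \DA\ whose last edge is blockable. Let $\beta_{v,\theta}$ indicate that this edge is blocked. Let $x_v\in[l]$ be the distance of $v$, with $l$ standing for $\infty$. Put $X_{v,\theta}=\mathbf 1[x_v>\theta]$, so that $X_{v,\theta}\le\beta_{v,\theta}$.

For each hub $v$, add an entry node $h_v$ with a single edge to $v$. Its risk is $\phi(2)-\sum_\theta\delta_\theta X_{v,\theta}$.

For each nonempty set $S$ of at most $2k$ literals, add a gadget with an entry node $z_S$. For each $(v,\theta)\in S$, the gadget contains:
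\begin{itemize}
\item A path of length $l$ from $z_S$ to \DA\ whose last edge is blockable. We call this edge a \emph{copy} of the literal and write $\beta'$ for its indicator.
\item A \emph{link}: an entry node capped at $\theta+2$, with one edge to $v$ and one to the node of this path that is $\theta$ steps before \DA.
\end{itemize}
The link has risk
\[\phi(2)-\sum_{\theta'<\theta}\delta_{\theta'}X_{v,\theta'}-\delta_\theta X_{v,\theta}\beta'.\]

Finally, give every blockable edge a \emph{monitor}: an entry node whose risk is a strictly decreasing affine function of that edge's indicator. For the edge $v\to\DA$ of a literal $(v,1)$, use a new node with an edge to $v$, capped at $3$. For any other blockable edge, use its tail.

By symmetry, every literal has the same number $c$ of copies. Let $\sigma$ be the most frequent value of $\sum_v(x_v-1)$ on $[l]^W$, and let $Y$ be the set of vectors attaining it. Then $|Y|\ge l^W/(lW)$. Set $b=(c+1)\sigma$. For $x\in Y$, let $B_x$ block the edges of the $\sigma$ literals with $\theta<x_v$, together with all their copies.

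\medskip\noindent{\bf Settling.}
We use four stages. Every $B_x$ attains the minimum at each stage.
\begin{enumerate}
\item Settle the monitors, with weights that make their weighted sum a constant minus $|B|$. This forces $|B|=b$. All edge indicators are now affine functions of settled coordinates.
\item Settle the $h_v$ by minimizing $\sum_v\big(r(h_v)+\sum_\theta\delta_\theta\beta_{v,\theta}\big)$. This forces $X_{v,\theta}=\beta_{v,\theta}$.
\item Settle the links by minimizing the sum, over all links, of
\[r(\text{link})+\sum_{\theta'<\theta}\delta_{\theta'}\beta_{v,\theta'}+\frac{\delta_\theta}2(\beta_{v,\theta}+\beta')=\phi(2)+\frac{\delta_\theta}2(\beta_{v,\theta}-\beta')^2.\]
Every copy now agrees with its literal, so exactly the defences $B_x$ remain.
\item Settle the $z_S$. Here $r(z_S)=q^l\big(1-\prod_{(v,\theta)\in S}X_{v,\theta}\big)$. The products sum to $\sum_{j=1}^{2k}\binom\sigma j$ for every $x\in Y$, so no $B_x$ is lost.
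\end{enumerate}

Split the hubs into $K$ groups of size $k$, and regard the distances in a group as one coordinate in $[l^k]$. Any function of two coordinates is a linear combination of products of at most $2k$ variables $X_{v,\theta}$. It is therefore affine in the risks. Theorem~\ref{thm:diff} gives LP size at least $l^{W-o(W)}$.

\medskip\noindent{\bf Parameters.}
The graph is acyclic, and its longest path has length $l$. Number the hubs. Below the root $\{\DA\}$, place a path of $W$ bags. The $i$-th holds \DA, the first $i$ hubs, and the $O(l^2)$ nodes outside the gadgets that were added for the $i$-th hub. Below the last bag, place one leaf for each gadget, holding \DA, all hubs, and the at most $4kl$ nodes of that gadget.

This decomposition is desired, and $W\le w\le(1+4l/K)W+O(1)$. The number of gadgets is at most $(elW/(2k))^{2k}\le(2lK)^{2k}$. Thus $\log_2n\le(2\log_2(2lK)/K+o(1))W$. Taking $K$ large in terms of $l$ and $\epsilon$ completes the proof.
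\end{proof}

\subsection*{Proof of Theorem~\ref{thm:s}}

\begin{proof}[Proof of part 1]
For an entry node $j$ and an edge set $C$, fix a shortest path $P_j(C)$ from $j$ to \DA\ in $G-C$. It is empty if no path exists. Two distinct edges of $E_b\setminus C$ \emph{conflict} relative to $C$ if they can be named $e,e'$ so that, for some $j$,
\[e\in P_j(C)\quad\text{and}\quad e'\in P_j(C)\cup P_j(C\cup\{e\}).\]
Let $\Delta=\lceil l\sqrt{2s}\rceil$. There are at most $2l^2s\le\Delta^2$ conflicting pairs. Call an edge of $E_b\setminus C$ \emph{heavy} if it has more than $\Delta$ conflicts, and \emph{light} otherwise. At most $2\Delta$ edges are heavy.

If $B'\subseteq E_b\setminus C$ contains no conflicting pair, then
\begin{equation}\label{eq:add}
r(C\cup B')=r(C)+\sum_{e\in B'}\big(r(C\cup\{e\})-r(C)\big).
\end{equation}
Indeed, $P_j(C)$ contains at most one edge $e$ of $B'$. Edges off this path have no individual effect on $j$. If $e$ exists, then the other edges also miss $P_j(C\cup\{e\})$. If it does not exist, then $P_j(C)$ survives.

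A \emph{trial} runs as follows, and is abandoned if a step is impossible.
\begin{enumerate}
\item Choose $k\in\{0,\dots,\lfloor b/2\rfloor\}$ and $i\in\{0,\dots,b\}$ uniformly.
\item Start with $C=\emptyset$. Repeat $k$ times: add a uniformly random pair that conflicts relative to the current $C$.
\item Relative to the final $C$, mark a uniformly random set of $i$ heavy edges. Abandon the trial if two of them conflict.
\item Mark each light edge independently with probability $1/(\Delta+1)$. Let $I$ consist of the marked heavy edges and those marked light edges that conflict with no marked edge.
\end{enumerate}
The trial \emph{covers} the defences $B$ with $C\subseteq B\subseteq C\cup I$. The set $I$ has no conflicts. By~\eqref{eq:add}, recurrence~\eqref{eq:knap} finds the best covered defence.

Fix a defence $B$. Move conflicting pairs of $B$ into $C$ until $B'=B\setminus C$ has none. Suppose this takes $k$ steps and leaves $i$ heavy edges in $B'$. With probability at least $(b+1)^{-2}\Delta^{-2k}(2\Delta)^{-i}$, a trial picks these pairs and these heavy edges.

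The trial then covers $B$ provided that all light edges of $B'$ are marked and none of their light neighbours is marked. Each has at most $\Delta$ neighbours, all outside $B'$. Since $(1-1/(\Delta+1))^\Delta\ge1/e$, this has probability at least $(e(\Delta+1))^{-(|B'|-i)}$. As $e(\Delta+1)\le10\,l\sqrt s$, a trial covers $B$ with probability at least $(b+1)^{-2}(10\,l\sqrt s)^{-b}$.

Run $\lceil(|E|+1)(b+1)^2(10\,l\sqrt s)^b\rceil$ independent trials. There are at most $2^{|E|}$ defences, so all are covered with probability at least $1-2^{|E|}e^{-|E|-1}>1/2$. Returning the best result gives the algorithm. The trials do not depend on $p$, so Proposition~\ref{prop:lp} gives the bound on LP size.
\end{proof}

\begin{proof}[Proof of part 2]
We adapt the clique construction of~\cite{guo}. Create $b$ groups of $N$ entry nodes, each with one blockable edge to \DA. For every two nodes in different groups, add an entry node with an edge to each. Then $l=2$ and $n-1=s=\Theta(N^2)$.

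Settling the first kind of entry node forces $|B|=b$. A node of the second kind has risk $0$ if both corresponding edges are blocked, and $q^2$ otherwise. Settling these nodes forces exactly one blocked edge in each group. The remaining defences correspond to $y\in[N]^b$, and every indicator $\mathbf 1[y_u=a,\,y_v=a']$ is affine in the risks. Theorem~\ref{thm:diff} gives LP size at least $N^{b-o(1)}=s^{b/2-o(1)}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:l}}

\begin{proof}
Let $b=2K$. Fix an integer $D\ge\max\{2,2/\epsilon\}$, and let $N=M^D$ with $M\to\infty$. Identify $[N]$ with the strings of $D$ digits from $[M]$.

\medskip\noindent{\bf Selecting a number with two edges.}
Create $K$ copies of the following gadget. Take paths $v_N\to\dots\to v_0$ and $u_N\to\dots\to u_0$. Their edges are the only blockable ones, and the edge leaving $v_i$ or $u_i$ has index $i$. Add edges $v_0\to u_N$ and $u_0\to\DA$. For each $a\in[N]$, add:
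\begin{itemize}
\item an \emph{exit} of length $3N+2a$ from $u_a$ to \DA;
\item a \emph{crossing} of length $10N$ from $v_a$ to $u_a$;
\item a node $z_a$ with a path of length $2(N-a)+1$ to $v_{a-1}$.
\end{itemize}
Make $v_N$ an entry node, capped at $13N$. Add an entry node $c$ with an edge to every $z_a$.

If no edge of the $v$-path is blocked, then $v_N$ has distance at most $6N+1$. Otherwise, let $j$ be the largest blocked index on that path. If the $u$-path has no blocked index $i\le j$, the crossing at $j$ gives distance at most $11N+1$. So reaching the cap takes at least two blocked edges. Conversely, suppose each path has exactly one blocked edge, with $i\le j$. Every surviving path from $v_N$ to \DA, other than the cap, then uses a crossing and an exit, and is longer than $13N$. Hence settling all the nodes $v_N$ leaves exactly the defences with one such pair $i\le j$ in each gadget.

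Now $u_N$ has distance $\min_{a\ge i}(N-a+3N+2a)=4N+i$. Put $\Lambda=6N+1$. For $a\le j$, the node $z_a$ has distance
\[2(N-a)+1+(a-1)+1+4N+i=\Lambda+i-a,\]
because paths that use a crossing are longer. For $a>j$, it must use a crossing, so its distance exceeds $10N$. Thus $c$ has distance $\Lambda+1+i-j$, and settling the nodes $c$ forces $i=j$. Each gadget now selects an arbitrary $i\in[N]$. The node $z_i$ has distance $\Lambda$, and every other $z_a$ in that gadget has a larger distance.

\medskip\noindent{\bf Reading pairs of digits.}
The selected numbers have $KD$ digits in total. For each pair of digit positions and each pair of values in $[M]^2$, add an entry node capped at $\Lambda+2$. For each of its two positions, give it edges to all $z_a$ in the relevant gadget for which $a$ disagrees with the prescribed digit. Its distance is $\Lambda+2$ if both selected digits match, and $\Lambda+1$ otherwise.

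Exactly one pair of values matches for each pair of positions, so settling these nodes loses no defence. Every function of two digits is affine in the risks. Theorem~\ref{thm:diff}, with $Y=[M]^{KD}$, gives LP size at least $N^{K-o(1)}$. The graph is acyclic, $13N\le l\le20N$, $s=O(M^2)=O(l^\epsilon)$, and $n=O(N^2+sN)=O(l^2)$.
\end{proof}

\end{document}
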